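\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Large Rigid Formations are More Problematic in Space than in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the {\em mismatch gain} of a formation is meant the factor by which small constant errors in relative position measurements are magnified, to first order, into steady errors in the distances between nearby agents. Measurement errors are gauged by their maximum and distance errors by their $p$th power mean. This paper asks whether the gain can stay bounded as a formation with fixed spacing and sensing range grows to fill a larger and larger region. The agents may use any continuously differentiable, time-invariant, exponentially stabilizing laws, with internal states of any finite dimension, but they have neither communication nor a compass. The answer is shown to depend on the dimension $d$. If $d\geq 3$ and $p>d$, the gain tends to infinity however the laws are chosen, even if they differ from agent to agent and are redesigned for each size. The obstruction is the nonexistence of commutative division algebras of dimension three or more. If $d=2$ and the sensing range exceeds a constant, then every large formation which fills a dilate of a given convex polygon admits a law whose gain is bounded independently of size for each finite $p$, and which also brings it to rest under sufficiently small errors. For a triangular lattice an explicit memoryless law with these properties is given.
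\end{abstract}

\section{Introduction}

A rigid formation is held together by agents which each sense only a few nearby agents. The burden on an agent therefore does not grow with the size of the group, and this is a main reason for using such formations in large networks. It is natural to ask whether accuracy is independent of size as well. If every sensor is accurate to within $\delta$, can nearby agents keep their distances to within a fixed multiple of $\delta$, however many agents there are?

In \cite{mou} it was shown that the undirected gradient law of \cite{krick} responds in two ways when neighbors disagree slightly about the distance between them. The formation is distorted, and it moves forever. Subsequent work has concentrated on the motion, which is helical in space \cite{sun} and can be stopped by local estimators \cite{marina15}. The recent theory of \cite{marina26} treats distance, bearing, displacement and angle based laws together, gives conditions under which estimators stop a formation without communication, and identifies the shape at which it stops. These results concern a fixed formation, for which the distortion is of the order of the mismatch and seems harmless.

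In a large formation the distortion is not harmless. For the gradient law on a uniformly nondegenerate graph, the constant of proportionality grows at least linearly with the formation's diameter (Proposition \ref{grad}). The aim of this paper is to decide whether any other law can keep this constant bounded. We consider continuously differentiable, time-invariant, exponentially stabilizing laws which use no communication and no compass. We measure first-order distortion by a $p$th power mean over nearby pairs of agents, and we prove the following.
\begin{enumerate}
\item In dimension $d\geq3$, for $p>d$, no choice of laws keeps the constant bounded in a formation which fills a growing region (Theorem \ref{space}). Nothing is assumed about gains, controller orders, periodicity, or how the laws are designed. For a fixed periodic design the constant grows at least like the square root of the diameter, for every $p\geq1$ (Proposition \ref{periodic}).
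\item In the plane, with a large enough constant sensing range, the constant can be kept bounded for every finite $p$ in formations which fill a growing convex polygon, however irregularly. The same law eliminates the motion (Theorem \ref{plane}). On a triangular lattice it suffices to assign each edge of the gradient law to one of its two ends in a cyclic pattern and to modify the law along the boundary (Theorem \ref{lattice}).
\end{enumerate}

Dimension-dependent limits of local feedback are known for spatially invariant networks driven by white noise \cite{bamieh,tegling}. There, higher dimensions are more favorable, whereas here it is the plane which is favorable. That asymmetric gains can improve the scaling of stability margins was shown in \cite{hao}, and that directed laws which are not persistent can be stable was shown in \cite{theran}.

The closest ideas come from the mechanics of periodic frameworks with as many bars as degrees of freedom. Some planar frameworks of this kind have only conformal soft deformations \cite{kagome}. In three dimensions the determinant of the Fourier-transformed rigidity matrix begins with a real cubic form \cite{baardink}, which must vanish in some direction. Proposition \ref{periodic} rests on the same mechanism. The main work in Theorem \ref{space} is to recover it with no periodicity at all, for which we borrow from compensated compactness \cite{tartar}. The planar design uses the discrete conformal deformations of \cite{luo,lam}.

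\subsection{Organization}

In \S\ref{GR} we describe the formations to be studied. In \S\ref{MF} we define the admissible laws and the mismatch gain, and we estimate the gain of the gradient law. In \S\ref{SP} we prove the impossibility theorem and then treat periodic designs. In \S\ref{PL} we construct the planar laws. Two technical lemmas are proved in the appendix.

\subsection{Graph Rigidity}\label{GR}

A {\em formation} is a list of target positions $y_1,\ldots,y_n\in\R^d$, $d\geq2$, at mutual distances of at least $1$. Let $P\subset\R^d$ be a compact set with nonempty interior and let $h\geq1$. The formation {\em fills} the dilate $LP$ if every point of $LP$ is within distance $h$ of some $y_i$, and every $y_i$ is within distance $h$ of $LP$. For large $L$ the $y_i$ then affinely span $\R^d$, and $n$ lies between two constant multiples of $L^d$.

Fix a {\em sensing range} $\rho$ and write $y_{ij}=y_j-y_i$. The {\em neighbors} of agent $i$ are the members of $\scr{N}_i=\{j\neq i:|y_{ij}|\leq\rho\}$. A {\em displacement} is a list $u$ of vectors $u_i\in\R^d$. We write
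$$\nabla_iu=(u_j-u_i)_{j\in\scr{N}_i},\qquad e_{ij}(u)=\frac{y_{ij}\cdot(u_j-u_i)}{|y_{ij}|},\qquad
\|e(u)\|_p=\Big(\frac1n\sum_i\sum_{j\in\scr{N}_i}|e_{ij}(u)|^p\Big)^{1/p},$$
with the maximum in place of the mean when $p=\infty$. Thus $e_{ij}(u)$ is the first-order change in the distance between agents $i$ and $j$. A {\em trivial motion} is a map $r(y)=v+\Omega y$ with $\Omega$ skew symmetric, or the displacement $u_i=r(y_i)$ which it induces. Trivial motions form a space of dimension $c=d(d+1)/2$ and change no distances to first order. A graph on the agents is {\em infinitesimally rigid} if no other displacement has $e_{ij}(u)=0$ on all of its edges.

The letter $C$ denotes constants which may depend on $d,p,P,h,\rho$ but not on $L$ or on the formation. The following lemma, proved in the appendix, says that the formations are uniformly rigid on the scale of the sensing range.

\begin{lemma}\label{local}
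Suppose that $\rho\geq20dh$. Let $s$ be the center of a ball of radius $\rho/2$, each point of which is within distance $h$ of an agent. Given $u$, let $e_s$ be the largest $|e_{ij}(u)|$ over pairs of agents in this ball. There is a trivial motion $r_s$ such that $|u_i-r_s(y_i)|\leq Ce_s$ for all agents in the ball. If $t$ is another such center and $|s-t|\leq2\sqrt d$, then $|r_s-r_t|\leq C(e_s+e_t)$ on both balls.
\end{lemma}

\section{Mismatched Formations}\label{MF}

Agent $i$ has a position $x_i\in\R^d$ and an internal state $\xi_i\in\R^{q_i}$. It measures the relative position of each neighbor with a constant {\em bias} $b_{ij}\in\R^d$:
$$z_{ij}=x_j-x_i+T_{ij}(x)b_{ij},\qquad j\in\scr{N}_i .$$
Here $T_{ij}(x)$ is a smoothly varying rotation matrix which equals $I$ at $x=y$, is unchanged by translations, and turns with the formation. Range offsets and, in the plane, bearing offsets are of this form. The choice of $T_{ij}$ has no effect to first order.

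A {\em law} is a system of equations
\begin{equation}\label{law}
\dot x_i=f_i(z_i,\xi_i),\qquad \dot\xi_i=g_i(z_i,\xi_i),\qquad z_i=(z_{ij})_{j\in\scr{N}_i},
\end{equation}
in which $f_i$ and $g_i$ are continuously differentiable and vanish at a point $(z_i^*,\xi_i^*)$ with $z_i^*=(y_{ij})_{j\in\scr{N}_i}$. They need only be defined near this point and its rotations. The agents have no compass, so $f_i$ and $g_i$ commute with rotations, which act on $\R^{q_i}$ through some linear representation. The state $\xi_i$ can thus hold scalar estimates, velocities and other vectors, and \eqref{law} includes higher-order agent models. An agent is free to ignore some of its neighbors, but it cannot read their measurements or internal states.

Let $w=(u,\zeta)$ be the deviation of $(x,\xi)$ from $(y,\xi^*)$. The linearization of \eqref{law} is
\begin{equation}\label{lin}
(\dot u_i,\dot\zeta_i)=D_i(\nabla_iu+b_i,\zeta_i),\qquad i=1,\ldots,n,
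\end{equation}
where $D_i$ is the derivative of $(f_i,g_i)$ and $b_i=(b_{ij})_{j\in\scr{N}_i}$. We abbreviate this as $\dot w=Aw+Bb$. By symmetry, $A$ vanishes on the $c$-dimensional space $\scr{T}$ of vectors $(v+\Omega y_i,\Omega\xi_i^*)_i$, where $\Omega\xi_i^*$ denotes the infinitesimal action of $\Omega$. We call the law {\em stabilizing} if the map which $A$ induces on the quotient by $\scr{T}$ has all its eigenvalues in the open left half plane.

For a stabilizing law and any $b$ there is a vector $w=(u,\zeta)$, unique modulo $\scr{T}$, such that
$$\tau(b)=Aw+Bb\quad\mbox{belongs to }\scr{T}.$$
We call $u$ a {\em response} to $b$ and $\tau(b)$ the {\em drift}. The drift is linear in $b$. The {\em mismatch gain} is
$$K_p=\max\{\|e(u)\|_p:\ u\mbox{ is a response to a bias with all }|b_{ij}|\leq1\}.$$
Since the number of neighbors is bounded, $K_p\leq CK_q$ whenever $p\leq q$.

To interpret $K_p$, pass to the quotient of \eqref{law} by rotations and translations, as is done in \cite{mou,marina26}. The target becomes an exponentially stable equilibrium, which persists under a small bias $\delta b$ by the implicit function theorem. The formation therefore settles into a rigid motion in which the distance errors are $\delta e_{ij}(u)+o(\delta)$.

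The absence of communication enters through the {\em rest spaces}
$$\scr{Z}_i=\{z:\ D_i(z,\zeta_i)=0\mbox{ for some }\zeta_i\}.$$

\begin{lemma}\label{rest}
For a stabilizing law the following statements hold.
\begin{enumerate}
\item $(\Omega y_{ij})_{j\in\scr{N}_i}\in\scr{Z}_i$ for every skew symmetric $\Omega$.
\item If $\nabla_iu+b_i\in\scr{Z}_i$ for all $i$, then $\|e(u)\|_p\leq K_p\max|b_{ij}|$.
\item If $\tau(b)=0$, then every response $u$ to $b$ satisfies $\nabla_iu+b_i\in\scr{Z}_i$ for all $i$.
\item Each $\scr{Z}_i$ has codimension at most $d$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{rest}} Statement 1 holds because $A$ vanishes on $\scr{T}$. The inclusions in statements 2 and 3 say exactly that $A(u,\zeta)+Bb=0$ for some $\zeta$, which proves both statements. The kernel of $D_i$ has codimension at most $d+q_i$. It contains no nonzero vector $(0,\zeta_i)$, because $\ker A=\scr{T}$. Its projection onto $\scr{Z}_i$ is therefore injective, and statement 4 follows. \done

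If the $D_i$ depend on the measurements only through the measured distances, then only the component of $b_{ij}$ along $y_{ij}$ matters. For such laws $K_p$ is the gain with respect to distance mismatches. An example is the undirected gradient law on a subgraph $\mathbb{G}$ of the neighbor graph,
\begin{equation}\label{krick}
\dot x_i=\sum_{j\sim i}z_{ij}\big(|z_{ij}|^2-|y_{ij}|^2\big),
\end{equation}
where $j\sim i$ denotes adjacency in $\mathbb{G}$. It is stabilizing when $\mathbb{G}$ is infinitesimally rigid.

\begin{proposition}\label{grad}
Let the formation fill $LP$. Suppose that $\mathbb{G}$ is infinitesimally rigid and that, for some fixed $\gamma>0$, $\sum_{j\sim i}|y_{ij}\cdot v|\geq\gamma|v|$ for all $i$ and all $v\in\R^d$. Then the law \eqref{krick} has $K_1\geq\gamma L/C$ for large $L$.
\end{proposition}

\pf{Proposition \ref{grad}} If $u$ is a response to $b$, the vectors $\sum_{j\sim i}y_{ij}\,y_{ij}\cdot(u_j-u_i+b_{ij})$ form a trivial motion. The dilation $v_i=y_i-\frac1n\sum_ky_k$ is orthogonal to all trivial motions. Taking the inner product with it, and combining the two terms belonging to each edge, gives
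$$\sum_{{\rm edges}\ ij}|y_{ij}|^3e_{ij}(u)=\sum_i\sum_{j\sim i}(y_{ij}\cdot v_i)(y_{ij}\cdot b_{ij}).$$
As in \cite{mou}, let just one end $i$ of each edge be in error. Put $b_{ij}=\pm y_{ij}/|y_{ij}|$, with the sign of $y_{ij}\cdot v_i$, and $b_{ji}=0$. Since $|y_{ij}\cdot v_i|$ and $|y_{ji}\cdot v_j|$ differ by at most $\rho^2$, the right side is at least $\frac\gamma2\sum_i|v_i|-Cn$. The spacing of the agents implies that $\sum_i|v_i|\geq nL/C$. The left side is at most $\rho^3n\|e(u)\|_1$. \done

\section{Formations in Space}\label{SP}

The growth just found is not caused by a lack of information. A supervisor with access to all of the sensors could choose a shape at which every measured distance error is at most $\max|b_{ij}|$, since the target is such a shape. The true errors would then be at most twice as large. The main result of this paper is that in space the laws \eqref{law} cannot achieve any bound of this kind.

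\begin{theorem}\label{space}
Let $d\geq3$ and $d<p\leq\infty$. Let $P\subset\R^d$ be compact with nonempty interior, and let $h\geq1$ and $\rho\geq20dh$. For every number $K$ there is a number $L_0$ such that $K_p>K$ for every formation which fills $LP$ with $L\geq L_0$ and every stabilizing law for that formation.
\end{theorem}

The proof relies on two lemmas. The first is Hopf's theorem on commutative division algebras \cite{hopf}, whose short proof we recall.

\begin{lemma}\label{hopf}
Let $d\geq3$. A subspace $\scr{M}\subset\R^{d\times d}$ of codimension at most $d$ which contains the skew symmetric matrices also contains a matrix $ak^\top$ with $|a|=|k|=1$.
\end{lemma}

\pf{Lemma \ref{hopf}} Embed $\R^{d\times d}/\scr{M}$ in $\R^d$ and let $\beta(a,k)$ be the class of $ak^\top$. This is a symmetric bilinear map. Suppose that it vanishes only when $a=0$ or $k=0$. Since $\beta(a,a)-t^2\beta(k,k)=\beta(a-tk,a+tk)$, the map $a\mapsto\beta(a,a)/|\beta(a,a)|$ induces a continuous injection of the real projective space of dimension $d-1$ into the sphere $S^{d-1}$. By invariance of domain it is a homeomorphism. This is impossible, because only the sphere is simply connected. \done

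Fix a closed cube $Q$ in the interior of $P$. Consider a sequence of formations filling $LP$, with $L\to\infty$, and displacements $u^L$ of them. For a continuous function $U:Q\to\R^d$ we write $u^L\to U$ if
$$\max_{y_i\in LQ}|u_i^L/L-U(y_i/L)|\to0 .$$
We write $\sym M=(M+M^\top)/2$, and $W^{1,p}(Q)$ for the usual Sobolev space.

\begin{lemma}\label{compact}
Let $d<p<\infty$ and $\rho\geq20dh$, and suppose that $\|e(u^L)\|_p\leq\kappa$ for all $L$.
\begin{enumerate}
\item After adding trivial motions and passing to a subsequence, $u^L\to U$ for some $U\in W^{1,p}(Q)$ with $\|\nabla U\|_{L^p}\leq C\kappa$.
\item If the original sequence satisfies $u^L\to U$, then $\|\sym\nabla U\|_{L^p}\leq C\kappa$.
\end{enumerate}
\end{lemma}
This lemma is proved in the appendix.

\medskip
\pf{Theorem \ref{space}} We may assume that $p<\infty$. If the theorem is false, there is a sequence of formations and stabilizing laws with $L\to\infty$ and $K_p\leq K$. The laws need not converge in any sense, so we shall take limits of their rest states instead.

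Let $F:Q\to\R^{d\times d}$ be continuous and let $V\in W^{1,p}(Q)$. Call the pair $(F,V)$ {\em silent} if there are biases $b^L$ and displacements $v^L$ such that
\begin{equation}\label{silent}
\nabla_iv^L+b_i^L\in\scr{Z}_i\ \mbox{ for all }i,\qquad v^L\to V,\qquad
\max_{y_i\in LQ,\;j\in\scr{N}_i}|b^L_{ij}-F(y_i/L)y_{ij}|\to0 .
\end{equation}
Silent pairs form a vector space, and they remain silent along subsequences. For a constant matrix $M$ and vector $v$ the pair $(M,v-Mx)$ is silent, as one sees by taking $b_{ij}^L=My_{ij}$ and $v_i^L=Lv-My_i$. For skew symmetric $\Omega$ the pair $(\Omega,0)$ is silent by statement 1 of Lemma \ref{rest}.

\smallskip
{\em Step 1: A supply of silent pairs.} Let $E$ be a member of the standard basis of $\R^{d\times d}$ and let $N$ be a positive integer. For $\alpha\in\R^{c+1}$ put
$$\varphi(x)=\sum_{m=1}^{c+1}\alpha_m\cos(mNx_1),\qquad b_{ij}=\varphi(y_i/L)Ey_{ij},$$
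where $x_1$ now denotes the first coordinate of a point $x\in\R^d$. The drift $\tau(b)$ is linear in $\alpha$ and lies in a space of dimension $c$. So for each $L$ it vanishes for some unit vector $\alpha^L$. A response $v^L$ to the corresponding bias satisfies $\|e(v^L)\|_p\leq CK$. By statement 3 of Lemma \ref{rest} it also satisfies the first condition in \eqref{silent}.

Pass to a subsequence along which $\alpha^L$ converges, and apply Lemma \ref{compact}. We obtain a silent pair $(\varphi_{E,N}E,V_{E,N})$, where $\varphi_{E,N}$ has the above form with $|\alpha|=1$, and
\begin{equation}\label{bound}
\|\nabla V_{E,N}\|_{L^p}\leq CK
\end{equation}
uniformly in $N$. By a diagonal argument, one subsequence serves for all $E$ and $N$.

\smallskip
{\em Step 2: A dimension count.} For almost every $x\in Q$, let $\scr{M}(x)$ be the span of the skew symmetric matrices and the countably many matrices $\varphi_{E,N}(x)E+\nabla V_{E,N}(x)$. We claim that $\scr{M}(x)$ has codimension at most $d$ almost everywhere.

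Let $\Pi(x)$ be the orthogonal projection onto $\scr{M}(x)^\perp$. It is measurable in $x$, as one sees by applying the Gram--Schmidt process to the generators. Fix $E$ and drop it from the subscripts. Almost everywhere,
\begin{equation}\label{proj}
\Pi\,(\varphi_N^2E+\varphi_N\nabla V_N)=0 .
\end{equation}
As $N\to\infty$, $\varphi_N^2$ converges weakly to $1/2$ by the Riemann--Lebesgue lemma. By \eqref{bound}, a subsequence of $\varphi_N\nabla V_N$ converges weakly in $L^p$ to a matrix field $G$. Let $\Phi_N(x_1)$ be an antiderivative of $\varphi_N$ with $|\Phi_N|\leq C/N$. For $j\geq2$ and any smooth $\psi$ supported in the interior of $Q$, integration by parts gives
$$\int\psi\,\varphi_N\,\partial_jV_N=\int\Phi_N\,(\partial_j\psi\,\partial_1V_N-\partial_1\psi\,\partial_jV_N),$$
and the right side tends to $0$. Hence only the first column of $G$ can be nonzero. Since $\Pi$ is bounded and does not depend on $N$, \eqref{proj} implies that $E/2+G(x)\in\scr{M}(x)$ almost everywhere. This holds for every $E$, so $\scr{M}(x)$ and the matrices supported in the first column together span $\R^{d\times d}$. The claim follows.

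\smallskip
{\em Step 3: A deformation which the agents hardly notice.} Since $p>d$, a function in $W^{1,p}(Q)$ is differentiable almost everywhere, with derivative equal to its weak gradient \cite[\S6.2]{evans}. So at almost every interior point $x_0$ of $Q$, all the $V_{E,N}$ have this property and, by Step 2 and Lemma \ref{hopf}, $\scr{M}(x_0)$ contains a matrix $ak^\top$ with $|a|=|k|=1$.

Fix such a point. By the definition of $\scr{M}(x_0)$ there is a silent pair $(F,V)$, with $V$ differentiable at $x_0$, such that $F(x_0)+\nabla V(x_0)=ak^\top$. By adding a pair of the form $(M,v-Mx)$ we arrange that
$$F(x_0)=ak^\top,\qquad V(x)=o(|x-x_0|).$$
Let $\epsilon>0$ be small. For all sufficiently small $r$, the closed ball $\scr{B}$ with center $x_0$ and radius $r$ lies in the interior of $Q$, and
\begin{equation}\label{ball}
|F-ak^\top|\leq\epsilon,\qquad |V|\leq\epsilon^2r\qquad\mbox{on }\scr{B}.
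\end{equation}
Fix a smooth function $\theta$ with values in $[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. With $X=(x-x_0)/r$ define
$$\psi(x)=\epsilon r\,\theta(X)\sin(k\cdot X/\epsilon),\qquad \eta(x)=\theta(X)\cos(k\cdot X/\epsilon).$$
Then
\begin{equation}\label{wave}
|\nabla\psi-\eta k|\leq C\epsilon,\qquad|\nabla\eta|\leq C/(\epsilon r).
\end{equation}
Here and below $C$ is also independent of $x_0$, $r$ and $\epsilon$. Take $b^L$ and $v^L$ as in \eqref{silent}, write $\eta_i=\eta(y_i/L)$, and set
$$u_i^L=L\psi(y_i/L)\,a+\eta_iv_i^L .$$
For large $L$, $\nabla_iu^L=0$ and $\eta_i=0$ unless agent $i$ and all of its neighbors lie in $L\scr{B}$. For such an agent and $j\in\scr{N}_i$,
$$u_j^L-u_i^L=\big(\nabla\psi(y_i/L)\cdot y_{ij}\big)a+\eta_i(v_j^L-v_i^L)+(\eta_j-\eta_i)v_j^L+o(1),$$
uniformly as $L\to\infty$. By \eqref{silent}, \eqref{ball} and \eqref{wave}, the first term differs from $\eta_ib_{ij}^L$ by at most $C\epsilon+o(1)$. The third term has norm at most
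$$\frac{C}{\epsilon rL}\,L\,\big(\epsilon^2r+o(1)\big)=C\epsilon+o(1).$$
Thus for large $L$,
\begin{equation}\label{near}
\big|\nabla_iu^L-\eta_i(\nabla_iv^L+b_i^L)\big|\leq C\epsilon\qquad\mbox{for all }i,
\end{equation}
and $\eta_i(\nabla_iv^L+b_i^L)$ belongs to $\scr{Z}_i$ because $\scr{Z}_i$ is a subspace.

On the other hand $u^L\to U=\psi a+\eta V$, and the gradient of $U$ is not small. Indeed, write $\partial_k$ for the derivative in the direction $k$. Then
$$\int\eta\,a\cdot\partial_kU=\int\eta\,\partial_k\psi-\int\eta\,(\partial_k\eta)\,a\cdot V\geq\int\eta^2-C\epsilon|\scr{B}|,$$
where $|\scr{B}|$ is the volume of $\scr{B}$. The mean of $\cos^2(k\cdot X/\epsilon)$ over $|X|\leq1/2$ does not depend on $k$ and tends to $1/2$ as $\epsilon\to0$. So if $\epsilon$ is smaller than a constant depending only on $d$, then
\begin{equation}\label{large}
\int_{\scr{B}}|\nabla U|\geq2^{-d-2}|\scr{B}| .
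\end{equation}

\smallskip
{\em Step 4: Conclusion.} By Vitali's covering theorem \cite[\S1.5]{evans}, finitely many disjoint balls of the kind used in Step 3 cover at least half the volume of $Q$. Let $u^L$ and $U$ now denote the sums of the corresponding displacements and of their limits. By \eqref{near} and statement 2 of Lemma \ref{rest}, $\|e(u^L)\|_p\leq CK\epsilon$ for large $L$. Lemma \ref{compact} then gives $\|\sym\nabla U\|_{L^p}\leq CK\epsilon$.

Since $U$ vanishes near the boundary of $Q$, integration by parts shows that $\int|\nabla U|^2\leq2\int|\sym\nabla U|^2$. Therefore $\int_Q|\nabla U|\leq CK\epsilon$. But by \eqref{large} this integral is at least $2^{-d-3}|Q|$. For small $\epsilon$ this is a contradiction. \done

\subsection{Periodic Designs}

The preceding proof gives no rate of growth. A rate is available for designs of the usual kind. Call a family of formations and laws {\em periodic} if there is one infinite formation, with laws for its agents, which is invariant under a full-rank lattice of translations and with which every member of the family agrees in $LQ$. Agreement refers to the agents' positions, neighbors and laws. Outside $LQ$ the laws are arbitrary.

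\begin{proposition}\label{periodic}
Let $d\geq3$ and $\rho\geq20dh$. For each periodic family of formations filling $LP$ with stabilizing laws, there is a number $\gamma>0$ such that $K_1\geq\gamma\sqrt L$ for large $L$.
\end{proposition}

\pf{Proposition \ref{periodic}} Suppose that there are $m$ agents in a period cell. Consider the linear map which sends a periodic displacement $\chi$ to the classes of the vectors $\nabla_i\chi$ modulo $\scr{Z}_i$, for $i$ in the cell. Its domain has dimension $dm$. By statement 4 of Lemma \ref{rest}, its codomain has dimension at most $dm$. Let $\theta$ be smooth, supported in the interior of $Q$, and equal to $1$ on a smaller cube.

If the kernel contains a nonconstant $\chi$, put $v=\chi$, $\eta_i=\theta(y_i/L)$ and $u_i=\eta_i\chi_i$. Otherwise the cokernel has dimension at most $d$. In this case consider the matrices $M$ for which some periodic $\chi$ satisfies $\nabla_i(My+\chi)\in\scr{Z}_i$ for all $i$. They form a subspace of codimension at most $d$ which contains the skew symmetric matrices. By Lemma \ref{hopf} it contains some $ak^\top\neq0$. With the corresponding $\chi$ and with $\ell=\sqrt L$, put
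$$v_i=ak^\top y_i+\chi_i,\qquad \eta_i=\theta(y_i/L)\cos(k\cdot y_i/\ell),\qquad
u_i=\ell\,\theta(y_i/L)\sin(k\cdot y_i/\ell)\,a+\eta_i\chi_i .$$

In both cases $\nabla_iv\in\scr{Z}_i$ and $\nabla_iu=\eta_i\nabla_iv+O(L^{-1/2})$. Hence $\|e(u)\|_1\leq K_1\cdot O(L^{-1/2})$. The displacement $v$ is not a trivial motion, so by Lemma \ref{local} the periodic array $e_{ij}(v)$ is not zero. Since $|\eta_i|\geq1/2$ throughout a fixed fraction of the cells, $\|e(u)\|_1$ is bounded away from zero. \done

\section{Formations in the Plane}\label{PL}

Lemma \ref{hopf} fails for $d=2$. The matrices which represent multiplication by complex numbers form a subspace of codimension $2$ which contains the skew symmetric matrices and no matrix of rank one. This suggests that interior agents should insist only that the deformation be conformal, and leave it to the boundary agents to fix the scale.

\begin{theorem}\label{plane}
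Let $P\subset\R^2$ be a convex polygon and let $h\geq1$. There are numbers $\rho_0$ and $L_0$ such that, for $\rho\geq\rho_0$, every formation which fills $LP$ with $L\geq L_0$ has a smooth stabilizing law with the following properties.
\begin{enumerate}
\item For every $1\leq p<\infty$, $K_p$ is at most a constant which depends only on $P,h,\rho,p$.
\item For all sufficiently small biases, every solution which starts sufficiently near the target comes to rest exponentially fast.
\end{enumerate}
\end{theorem}

The neighborhoods and the rate in statement 2 may depend on the formation. To prove the theorem we select $2n-3$ local linear constraints, show that they control the distortion uniformly in $L$, and then make the agents enforce them.

\subsection{Constraints}

Identify $\R^2$ with the complex plane. Fix a triangulation of $P$, subdivide each triangle into $m^2$ congruent triangles with $m=\lfloor L/H\rfloor$, and dilate by $L$. Here $H$ is a constant so large that the vertices $Y_a$ of the resulting {\em mesh} are more than $10h$ apart, and $L\geq H$. The edges of the mesh have bounded length and its triangles have finitely many shapes. Let $\nu$ be the number of vertices.

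For each vertex $a$ choose an agent $i(a)$ within distance $h$ of $Y_a$. Choose also an agent $j(a)$ within distance $h$ of a point of $LP$ at distance $4h$ from $Y_a$. These $2\nu$ agents are distinct. We have $Y_a=(1-\kappa_a)y_{i(a)}+\kappa_ay_{j(a)}$ for a complex number $\kappa_a$ with $|\kappa_a|\leq1/2$. Given a displacement $u$, define
$$U_a=(1-\kappa_a)u_{i(a)}+\kappa_au_{j(a)},\qquad s_{ab}=\frac{(Y_b-Y_a)\cdot(U_b-U_a)}{|Y_b-Y_a|^2}$$
for each vertex $a$ and each edge $ab$. For each $a$ fix an adjacent vertex $a^+$. For each agent $k$ fix a nearest vertex $a$, and define the {\em offset}
$$o_k=u_k-U_a-\frac{y_k-Y_a}{Y_{a^+}-Y_a}\,(U_{a^+}-U_a).$$
A trivial motion of the agents induces the same trivial motion of the mesh, and all the $s_{ab}$ and $o_k$ then vanish. Note that $(1-\kappa_a)o_{i(a)}+\kappa_ao_{j(a)}=0$, so $|o_{i(a)}|\leq|o_{j(a)}|$.

Next choose a maximal family of vertex-disjoint mesh triangles. Every remaining vertex is adjacent to one of these triangles, and we attach it to one by a single edge. This partitions the vertices into {\em clusters} of bounded diameter. Call the sides of the chosen triangles and the attaching edges {\em pivots}. A cluster has as many pivots as vertices. The equations $s_{ab}=\phi_a+\phi_b$ on its pivots determine one number $\phi_a$ at each of its vertices. The constraints are
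\begin{equation}\label{cons}
\begin{array}{rl}
o_k=0&\quad\mbox{for each agent $k$ not of the form $i(a)$,}\\
s_{ab}-\phi_a-\phi_b=0&\quad\mbox{for each edge $ab$ which is not a pivot,}\\
\phi_a=0&\quad\mbox{for each boundary vertex $a$.}
\end{array}
\end{equation}

Assign the two real constraints $o_k=0$ to agent $k$. To assign the others, join a new vertex $\infty$ to all boundary vertices, and let the edge $a\infty$ stand for the constraint $\phi_a=0$. The result is a maximal planar graph. Take $\infty a_0a_1$ as its outer face, where $a_0a_1$ is a boundary edge. By Schnyder's theorem \cite{schnyder}, the inner edges can be oriented so that each inner vertex is the tail of exactly three of them and no outer vertex is the tail of any. Orient the outer edges as $a_0\to\infty$, $a_1\to\infty$, $a_1\to a_0$.

Every pivot has its tail in its own cluster. So the number of constraints whose tails lie in a given cluster is the sum, over its vertices, of the out-degree minus one. These constraints can therefore be divided among the agents $i(a)$ of the cluster so that $i(a_0)$ receives none, $i(a_1)$ receives one, and each of the others receives two.

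There are thus $2n-3$ constraints. Each has bounded coefficients, vanishes on trivial motions, and involves only agents within a constant distance $\rho_0$ of its owner. For $\rho\geq\rho_0$, the left sides of the constraints of agent $i$ can hence be written as $S_i\nabla_iu$, where $\|S_i\|\leq C$ and $S_i$ annihilates infinitesimal rotations of $z_i^*$. Write $Su$ for the list of all the left sides.

\subsection{Distortion}

\begin{proposition}\label{estimate}
If $Su=0$, then $u$ is a trivial motion. If every entry of $Su$ has absolute value at most $1$, then $\|e(u)\|_p\leq C$ for each $2\leq p<\infty$.
\end{proposition}

\pf{Proposition \ref{estimate}} Suppose that the entries of $Su$ are at most $\delta$ in absolute value. Let $\scr{V}$ be the space of continuous functions which are linear on each mesh triangle and vanish outside the interior of $LP$. Let $\phi\in\scr{V}$ have the values $\phi_a$ at the interior vertices. Then on every edge
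\begin{equation}\label{beta}
s_{ab}=\phi(Y_a)+\phi(Y_b)+\beta_{ab},\qquad|\beta_{ab}|\leq3\delta .
\end{equation}

For $\psi\in\scr{V}$, let $J_{ab}$ be the length of the edge $ab$ times the jump of the normal derivative of $\psi$ across it. Thus the distribution $\Delta\psi$ spreads a mass $J_{ab}$ uniformly over each edge, boundary edges included. The jumps of $\nabla\psi$ around a vertex $a$ add up to zero. Rotating them through a right angle gives Maxwell's equilibrium condition
$$\sum_bJ_{ab}\frac{Y_b-Y_a}{|Y_b-Y_a|^2}=0 .$$
Take the inner product with $U_a$ and sum over $a$. This yields $\sum J_{ab}s_{ab}=0$, where the sum is over edges. Also $\sum J_{ab}(\phi(Y_a)+\phi(Y_b))=-2\int\nabla\phi\cdot\nabla\psi$. From \eqref{beta} we conclude that
\begin{equation}\label{weak}
\Big|\int\nabla\phi\cdot\nabla\psi\Big|\leq\frac{3\delta}2\sum|J_{ab}|,\qquad\psi\in\scr{V}.
\end{equation}
If $\delta=0$, then $\phi=0$ and all the $s_{ab}$ vanish. In this case $U$ is a trivial motion of the mesh, and since the offsets vanish, so is $u$.

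Now let $\delta=1$. Both sides of \eqref{weak} are invariant under dilations, so we may shrink the mesh back to $P$, where its edges have lengths comparable to $1/m$. Put $q=p/(p-1)$, so that $1<q\leq2$. Let $R$ be the projection onto $\scr{V}$ which is orthogonal for the form $\int\nabla\phi\cdot\nabla\psi$. We use three known facts about convex polygons, with zero boundary values throughout.
\begin{enumerate}
\item The solution of $-\Delta\Psi=g$ satisfies $\|\Psi\|_{W^{2,q}}\leq C\|g\|_{L^q}$ \cite{fromm}.
\item The solution of $\Delta w={\rm div}\,f$ satisfies $\|\nabla w\|_{L^p}\leq C\|f\|_{L^p}$ \cite{fromm}.
\item On quasi-uniform meshes, $\|\nabla Rw\|_{L^p}\leq C\|\nabla w\|_{L^p}$ \cite{rannacher}.
\end{enumerate}
Let $\|g\|_{L^q}\leq1$, take $\Psi$ as in fact 1, and set $\psi=R\Psi$. The nodal interpolant $\Psi_m\in\scr{V}$ satisfies the standard estimate $\|\nabla(\Psi-\Psi_m)\|_{L^q}\leq C/m$. For $f$ and $w$ as in fact 2,
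$$\int f\cdot\nabla(\Psi-\psi)=\int\nabla(w-Rw)\cdot\nabla(\Psi-\Psi_m)\leq\frac Cm\|f\|_{L^p}.$$
Hence $G=\nabla(\Psi-\psi)$ satisfies $\|G\|_{L^q}\leq C/m$. On each mesh triangle $T$ the trace inequality gives
$$\int_{\partial T}|G|\leq C\int_T\big(m|G|+|\nabla^2\Psi|\big).$$
The field $\nabla\Psi$ has no jumps across interior edges, and its trace on $\partial P$ is bounded in $L^1$. Summing over triangles therefore shows that $\sum|J_{ab}|\leq C$. Since $\int\phi g=\int\nabla\phi\cdot\nabla\psi$, it follows from \eqref{weak} that $\|\phi\|_{L^p(P)}\leq C$. In view of \eqref{beta},
\begin{equation}\label{mean}
\sum|s_{ab}|^p\leq C\nu .
\end{equation}

Return to the original scale and let $k$ and $l$ be neighbors. The vertices which occur in $o_k$ and $o_l$ lie in an open disk of bounded radius about $y_k$. Because $LP$ is convex, the boundedly many triangles which meet this disk are connected through shared edges. On their vertices, $U$ therefore differs from a trivial motion by at most $C\max|s_{ab}|$, the maximum being over their edges. All offsets are bounded, so $|e_{kl}(u)|\leq C(1+\max|s_{ab}|)$. Each edge occurs for boundedly many pairs $k,l$, and $\nu\leq n$. The proposition now follows from \eqref{mean}. \done

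\subsection{Stabilization}

\pf{Theorem \ref{plane}} Let agent $i(a_0)$ stand still, let agent $i(a_1)$ move only along the line joining the target positions of these two agents, and let the others move freely. This can be written as $\dot u_i=\Gamma_iv_i$, where agent $i$ has exactly as many scalar inputs $v_i$ as it has constraints. The range of $\Gamma={\rm diagonal}\{\Gamma_i\}$ is complementary to the trivial motions. By Proposition \ref{estimate}, the square matrix $S\Gamma$ is nonsingular.

With $u=\Gamma\sigma$ we obtain a multi-channel system $\dot\sigma=v$ with output $S\Gamma\sigma$. Its {\em fixed modes} are the eigenvalues common to the matrices $\Lambda S\Gamma$ for all block diagonal gains $\Lambda$. The choices $\Lambda=0$ and $\Lambda=I$ show that there are none. By the theorem of Wang and Davison \cite{wang}, a system with no fixed modes can be exponentially stabilized by linear time-invariant compensators, one for each channel. Fix such compensators.

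To implement them without a compass, agent $i$ selects one neighbor $j$ and computes the rotation $T_i$ which takes the direction of $y_{ij}$ to that of $z_{ij}$. It feeds $S_i(T_i^{-1}z_i-z_i^*)$ to its compensator, obtains an output $v_i$, and moves with velocity $T_i\Gamma_iv_i$. This is a smooth law of the form \eqref{law}, with internal states on which rotations act trivially. Since $S_i$ annihilates infinitesimal rotations, the linearized input to the compensator is $S_i(\nabla_iu+b_i)$. For $b=0$, the states with $u$ in the range of $\Gamma$ form an invariant complement of $\scr{T}$ on which the linearization is the stable closed loop. So the law is stabilizing.

Under a small bias, nearby solutions converge exponentially fast, modulo rotations and translations, to a steady state whose velocity is a trivial motion of its own configuration. This velocity also lies in the range of ${\rm diagonal}\{T_i\Gamma_i\}$. The two subspaces meet only in $0$ at the target, and hence also near it. The steady velocity is therefore zero, which proves statement 2.

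For the same reason $\tau(b)=0$ for every $b$. In the linearized steady state each compensator is thus in equilibrium with output zero and input $S_i(\nabla_iu+b_i)$. Choose $\sigma$ so that $S\Gamma\sigma$ is the list of these inputs. Then $\sigma$ and the compensator states form an equilibrium of the unbiased closed loop, and so $\sigma=0$. Hence $S_i\nabla_iu=-S_ib_i$ for all $i$. Proposition \ref{estimate} gives statement 1 for $p\geq2$, and consequently for all finite $p$. \done

\subsection{Triangle Example}

The compensators just used are not explicit. On a triangular lattice none are needed.

Let $t_1,t_2,t_3$ be unit vectors with sum zero, indexed modulo $3$. For an integer $L\geq3$, consider the triangle with corners $O_1=0$, $O_2=Lt_1$ and $O_3=O_2+Lt_2$. Its side $\alpha$ runs from $O_\alpha$ to $O_{\alpha+1}$ in the direction $t_\alpha$. Place an agent at each point of this triangle which belongs to the lattice generated by the $t_\alpha$. For the agent with target $y$, let $z_\alpha$ be the measured relative position of the agent with target $y+t_\alpha$, and put $\epsilon_\alpha=(|z_\alpha|^2-1)/2$. At the corner $O_\alpha$, let $\tilde z$ be the measured relative position of the other nearest neighbor. The law is
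\begin{equation}\label{cyclic}
\dot x=\left\{\begin{array}{ll}
z_1\epsilon_1+z_2\epsilon_2+z_3\epsilon_3&\quad\mbox{in the interior,}\\
z_\alpha\epsilon_\alpha+(z_\alpha+2z_{\alpha+1})\epsilon_{\alpha+1}&\quad\mbox{on side $\alpha$, away from the corners,}\\
\frac23(2z_\alpha-\tilde z)\epsilon_\alpha&\quad\mbox{at }O_\alpha .
\end{array}\right.
\end{equation}
An interior agent thus applies the gradient law to alternate members of its six nearest neighbors. If every agent applied it to all of its nearest neighbors, the gain would be at least of order $L$, by Proposition \ref{grad}.

\begin{theorem}\label{lattice}
Let $\rho\geq1$. The law \eqref{cyclic} is stabilizing, and for $1\leq p<\infty$ its gain $K_p$ is at most a constant which depends only on $p$ and $\rho$. For each $L$ and all sufficiently small biases, solutions which start sufficiently near the target come to rest.
\end{theorem}

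\pf{Theorem \ref{lattice}} We may assume that $1<p<\infty$. On the infinite lattice, the linearization of the interior law is
$$(A_\infty u)(y)=\sum_\alpha t_\alpha s_\alpha(y),\qquad s_\alpha(y)=t_\alpha\cdot\big(u(y+t_\alpha)-u(y)\big).$$
Its symbol is $a(\omega)=\sum_\alpha(\lambda_\alpha-1)t_\alpha t_\alpha^\top$, where $\lambda_\alpha=\exp(\sqrt{-1}\,\omega\cdot t_\alpha)$. Since $\lambda_1\lambda_2\lambda_3=1$, at any nonzero frequency at least two of the $\lambda_\alpha$ differ from $1$, and the Hermitian part of $a(\omega)$ is negative definite. With $\lambda=\lambda_1+\lambda_2+\lambda_3$,
$$\det a(\omega)=\frac34\sum_{\alpha<\beta}(\lambda_\alpha-1)(\lambda_\beta-1)=\frac34\,(3-2\lambda+\bar\lambda).$$
The real part is $\frac34\sum_\alpha(1-\cos\omega\cdot t_\alpha)$, which is comparable to $|\omega|^2$ near $0$. So the periodic multipliers $(\lambda_\alpha-1)a(\omega)^{-1}$ are smooth at nonzero frequencies, and near $0$ their derivatives of order $k$ are $O(|\omega|^{-k})$. Such multipliers are bounded on $\ell^p$, by Mikhlin's theorem \cite{grafakos} and its transference to lattices \cite[Prop.~2.1]{magyar}. Hence
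\begin{equation}\label{cz}
\sum_y\sum_\alpha|u(y+t_\alpha)-u(y)|^p\leq C\sum_y|(A_\infty u)(y)|^p
\end{equation}
for finitely supported $u$. Multiplying by wider and wider cutoffs shows that \eqref{cz} also holds for periodic $u$, with the sums taken over a period cell.

Now let $A$ be the linearization of \eqref{cyclic}. The {\em tangential components} of $u$ are the numbers $\pi_\alpha(y)=t_\alpha\cdot u(y)$ for $y$ on side $\alpha$. Under $\dot u=Au$ they satisfy
\begin{equation}\label{chain}
\dot\pi_\alpha(O_{\alpha+1})=0,\qquad\dot\pi_\alpha(y)=\pi_\alpha(y+t_\alpha)-\pi_\alpha(y)\quad\mbox{for }y\neq O_{\alpha+1}.
\end{equation}
Let $\scr{S}$ be the subspace on which the three numbers $\pi_\alpha(O_{\alpha+1})$ vanish, and let $\scr{S}_0\subset\scr{S}$ be the subspace on which all tangential components vanish. Both are invariant, and the only eigenvalue of $A$ on $\scr{S}/\scr{S}_0$ is $-1$. A trivial motion has a constant tangential component on each side. If it lies in $\scr{S}$, it thus vanishes at all three corners and is zero. So $\scr{S}$ is complementary to the trivial motions.

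The reflections in the three sides generate a group for which the triangle is a fundamental domain. The linear part $g_0$ of any element $g$ permutes the $t_\alpha$. Each $u\in\scr{S}_0$ extends uniquely to a lattice field with $u(gy)=(\det g_0)\,g_0u(y)$. Such a field is periodic with mean zero, and $A_\infty u$ has the same symmetry. On side $\alpha$ it satisfies $s_\alpha=0$ and $s_{\alpha+2}=-s_{\alpha+1}$, so
$$A_\infty u=(t_{\alpha+1}-t_{\alpha+2})s_{\alpha+1}=(t_\alpha+2t_{\alpha+1})s_{\alpha+1}=Au$$
away from the corners. At the corners both $A_\infty u$ and $Au$ vanish. Thus on $\scr{S}_0$, $A$ is the restriction of $A_\infty$ to a space of periodic fields of mean zero. It is therefore stable there, and the law is stabilizing.

Each corner agent can move in only one direction, which near the target is nearly normal to the side ending at that corner. No nonzero trivial motion is compatible with these three directions. As in the proof of Theorem \ref{plane}, the formation comes to rest and $\tau(b)=0$.

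Finally let all $|b_{ij}|\leq1$ and let $u\in\scr{S}$ be a response. Then $|(Au)(y)|\leq C$ for all $y$. By \eqref{chain} the tangential components of $u$ have bounded increments, and so $|u|\leq CL$ at the corners. Define $v$ on each side by keeping the tangential component of $u$ and interpolating its normal component linearly between the corners. This field has a bounded Lipschitz constant, and it extends to the whole triangle with a bounded Lipschitz constant. Then $u-v\in\scr{S}_0$ and $A(u-v)$ is bounded at every point. By \eqref{cz}, the differences of $u-v$ along lattice edges have a bounded $p$th power mean, and hence so do those of $u$. Any two neighbors are joined by a lattice path of bounded length within the triangle, so $\|e(u)\|_p\leq C$. \done

\section{Concluding Remarks}

Of the two effects of mismatch found in \cite{mou}, the motion can be removed without communication. We have shown that for laws of the form \eqref{law}, the growth of the first-order distortion with size can be removed in convex polygonal formations, in every finite power mean, but not in solid formations in space, in any power mean of order greater than the dimension. The proof of Theorem \ref{space} uses little about the dynamics. What matters is that each agent's condition for remaining at rest is, to first order, a linear condition on its own measurements.

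Several questions remain. Theorem \ref{space} gives no rate, and we do not know whether the growth must be polynomial for designs which are not periodic. Nor have we settled the case $p\leq d$ for such designs, which includes the root mean square error in space. The planar theorems bound the sensitivity at zero bias. They do not show that the range of biases which preserve stability, or the rate of convergence, is independent of size. Finally, laws which are time-varying or not differentiable at the target lie outside our analysis. Theorem \ref{space} shows that a designer who needs size-independent accuracy in space, in the sense considered here, must go outside the class \eqref{law}, for instance by using such laws or by letting the agents exchange data.

\section{Appendix}

\pf{Lemma \ref{local}} Choose an agent within distance $h$ of $s$, and one within distance $h$ of each of the $d$ points obtained by moving from $s$ a distance $4dh$ in a coordinate direction. The matrix of edge vectors from the first of these agents to the others differs from $4dhI$ by at most $2h\sqrt d$ in norm. So the $d+1$ agents span a simplex from a compact family of nondegenerate simplices. Such simplices are infinitesimally rigid. Hence there is a trivial motion $r_s$ such that $w_i=u_i-r_s(y_i)$ has norm at most $Ce_s$ at their vertices.

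For any other agent $i$ in the ball, $|(y_i-y_j)\cdot w_i|\leq Ce_s$ for each vertex $j$ of the simplex. Subtracting these relations from one another bounds the components of $w_i$ along the edges of the simplex, so $|w_i|\leq Ce_s$.

The simplex chosen for $t$ lies within distance $4dh+h+2\sqrt d\leq\rho/2$ of $s$. The affine map $r_s-r_t$ is therefore at most $C(e_s+e_t)$ at its vertices, and hence on both balls. \done

\pf{Lemma \ref{compact}} Take a smooth partition of unity $\theta_s(y)=\theta_0(y-s)$, $s\in\mathbb{Z}^d$, with $\theta_0$ supported in the ball of radius $\sqrt d$ about the origin. For large $L$, Lemma \ref{local} applies to $u^L$ at every $s$ for which the support of $\theta_s$ meets $LQ$. Each pair of agents lies in boundedly many of the corresponding balls, so
\begin{equation}\label{sum}
\sum_se_s^p\leq CL^d\kappa^p .
\end{equation}
Define $U^L(x)=L^{-1}\sum_s\theta_s(Lx)r_s(Lx)$ on $Q$. The gradients of the $r_s$ are skew symmetric and $\sum_s\nabla\theta_s=0$. So for any $t$ with $\theta_t(Lx)\neq0$,
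$$\sym\nabla U^L(x)=\sym\sum_s\big(r_s(Lx)-r_t(Lx)\big)\nabla\theta_s(Lx)^\top .$$
By Lemma \ref{local} and \eqref{sum}, it follows that
$$\|\sym\nabla U^L\|_{L^p}\leq C\kappa,\qquad\max_{y_i\in LQ}|u_i^L/L-U^L(y_i/L)|\leq C\kappa L^{d/p-1},$$
and the last quantity tends to $0$ because $p>d$.

Korn's inequality on a cube \cite{diening} states that for $1<p<\infty$ a field $U$ is within $C\|\sym\nabla U\|_{L^p}$ of some trivial motion in the $W^{1,p}$ norm. Let $r^L$ be such a motion for $U^L$. Since $W^{1,p}(Q)$ embeds compactly in the continuous functions, a subsequence of $U^L-r^L$ converges uniformly, and weakly in $W^{1,p}$, to a field $U$ with $\|\nabla U\|_{L^p}\leq C\kappa$. The displacements $u_i^L-Lr^L(y_i/L)$ converge to $U$, which proves statement 1.

If the original sequence also converges, the difference of the two limits is a limit of trivial motions on sets which become dense in $Q$. It is therefore a trivial motion, and statement 2 follows. \done

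\end{document}
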